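# Generalized Matrix Decomposition Inference: A Short Proof of Validity for Two-way Structured Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized matrix decomposition inference (GMDI) of Wang, Shojaie, Randolph, Knight and Ma tests individual coefficients in high-dimensional regression with structured rows and columns. Its main theorem bounds the bias that remains after correction by a weighted lasso. We give a short, self-contained proof, which rests on one variance calculation and one comparison of objective values. The proof uses only the lower half of the sparse Riesz condition and covers both bounded and diverging dimension. We also show that the published statement needs one correction. Its tuning parameter is valid for Gaussian errors, but for general sub-Gaussian errors it must depend on the sub-Gaussian constant. Otherwise, the type-I error rate can tend to one.

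## 1. Introduction

We consider testing $H_{0,j}:\beta_j^*=0$ in a high-dimensional linear model when auxiliary matrices $\mathbf H$ and $\mathbf Q$ describe dependence among the samples and among the variables. Such data arise in microbiome studies, where taxa are related through a phylogeny. The GMDI of Wang et al. (2023) takes a linear estimator built from the generalized matrix decomposition (GMD; Allen, Grosenick and Taylor, 2014) and corrects its bias, in the manner of Bühlmann (2013) and Zhao and Shojaie (2016). Their main result, Theorem 3.3, says that the remaining bias lies below an explicit bound with probability tending to one. The difficulty is to control the $l_1$ error of the initial lasso estimator.

The design is assumed to satisfy a sparse Riesz condition with spectrum bounds $c_*,c^*$ and rank $q^*\ge M_1^*s_0+1$, where $s_0$ measures sparsity. This condition and the tuning parameter are those of Zhang and Huang (2008), whose constant satisfies $M_1^*\ge 2+4c^*/c_*$, with equality under exact sparsity. Their Gaussian analysis first bounds the number of variables selected along the lasso path (their Theorem 1). It then obtains the estimation error from a chi-square bound that is uniform over submodels (their Theorem 3).

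The standard shorter route is that of Bickel, Ritov and Tsybakov (2009). It confines the error to a cone, and proves a restricted eigenvalue bound on that cone by sorting coordinates into blocks. With the usual cone constant 3, however, their Lemma 4.1(ii) calls for a rank above $(1+9c^*/c_*)s_0$. The transfer principle of Oliveira (2013) and Lecué and Mendelson (2017), applied to the same cone, calls for a rank of about $16(1/c_*-1)s_0$. Neither requirement follows from $q^*\ge(2+4c^*/c_*)s_0+1$.

### 1.1. Our Contributions

This paper proves the theorem by adding two elementary inequalities and completing a square. There are no optimality equations, no count of selected variables and no union bound over submodels. There is also no cone, restricted eigenvalue constant or block decomposition. Any $M_1^*>1+4/c_*$ suffices, which is less than the constant of Zhang and Huang (2008).

Both inequalities come from known ideas.

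- The first is Maurey's sampling argument (Pisier, 1981). It was applied to lower sparse eigenvalues by Oliveira (2013, Lemma 5.1) and Lecué and Mendelson (2017, Lemma 2.7); see also Bellec, Lecué and Tsybakov (2018). We sparsify only the coordinates outside the support, as in Buhai (2025).
- The second is the basic inequality for the lasso (Bühlmann and van de Geer, 2011, Chapter 6), with the noise projected onto the active columns. This projection is used by Dalalyan, Hebiri and Lederer (2017), who bound prediction loss in terms of compatibility factors.

Our contribution is to combine them into a direct $l_1$ bound at the rank the theorem assumes, and to identify the correction that the statement needs.

Two qualifications concern that statement. First, the published tuning parameter omits the sub-Gaussian constant $C$ of the errors, and for large $C$ the theorem is false as printed. We prove it with the printed tuning parameter when $C=1$, which includes Gaussian errors, and for every $C$ once the factor $\sqrt C$ is inserted. Second, Wang et al. (2023) defer the value of $M_1^*$ and their proofs to a supplement that we have not seen. We read $M_1^*$ as the constant of that name in Zhang and Huang (2008, eq. (2.15)), and we state our own requirement on it explicitly.

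### 1.2. Organization and Notation

Section 2 recalls the model and the estimators. Section 3 states the results and examines the assumptions, and Section 4 concludes. All proofs are in the supplementary material below. Sections S1 and S2 there contain the entire proof of the main theorem.

We write $\|\mathbf v\|_q$ for the $l_q$ norm of a vector, $\|\mathbf v\|_0$ for its number of nonzero entries, and $\mathbf v_{\mathcal I}$ for the vector obtained by setting its entries outside $\mathcal I$ to zero. For a matrix $\mathbf M$, the spectral norm is $\|\mathbf M\|_2$, the $k$-th column is $\mathbf M_k$, and the $j$-th row is $\mathbf M_{(j,\cdot)}$. The standard normal distribution function is $\Phi$, and $x_+=\max(x,0)$. Limits are taken as $n\to\infty$, with $p=p(n)\ge2$.

## 2. The GMD Estimators

Consider the model

$$
\mathbf y=\mathbf X\boldsymbol\beta^*+\mathbf L_\psi^\top\widetilde{\boldsymbol\epsilon},
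$$

where $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf L_\psi\in\mathbb R^{n\times n}$ are deterministic. The entries of $\widetilde{\boldsymbol\epsilon}$ are i.i.d. with mean 0 and variance 1, and for a constant $C$,

$$
\mathbb E\exp(t\widetilde\epsilon_i)\le\exp(Ct^2/2)\quad\text{for all }t\in\mathbb R. \tag{1}
$$

The unit variance forces $C\ge1$.

Let $\mathbf H\in\mathbb R^{n\times n}$ and $\mathbf Q\in\mathbb R^{p\times p}$ be deterministic and positive definite. Write $\mathbf Q=\mathbf D\boldsymbol\Delta\mathbf D^\top$, with $\mathbf D$ orthogonal and $\boldsymbol\Delta=\operatorname{diag}(\delta_1,\dots,\delta_p)$. As in the original theorem, we assume the normalization

$$
\|\mathbf Q\|_2=1,\qquad \|\mathbf H^{1/2}\mathbf X\mathbf D_k\|_2^2=n\quad(k=1,\dots,p). \tag{2}
$$

The GMD is the factorization $\mathbf X=\mathbf U\mathbf S\mathbf V^\top$ with $\mathbf U^\top\mathbf H\mathbf U=\mathbf V^\top\mathbf Q\mathbf V=\mathbf I$ and $\mathbf S$ diagonal and positive. Each fixed nonnegative diagonal matrix $\mathbf W$ gives an estimator

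$$
\boldsymbol\beta^w=\mathbf{QVWS}^{-1}\mathbf U^\top\mathbf H\mathbf y
=\mathbf{QVWV}^\top\boldsymbol\beta^*+\mathbf z^w,
$$

where $\mathbf z^w=\mathbf A\widetilde{\boldsymbol\epsilon}$ and $\mathbf A=\mathbf{QVWS}^{-1}\mathbf U^\top\mathbf H\mathbf L_\psi^\top$.

The initial estimator is $\boldsymbol\beta^{init}=\mathbf D\widetilde{\boldsymbol\beta}(\lambda)$, where $\widetilde{\boldsymbol\beta}(\lambda)$ is any minimizer of

$$
\tfrac12\|\mathbf H^{1/2}(\mathbf y-\mathbf{XD}\boldsymbol\beta)\|_2^2+\lambda\|\boldsymbol\Delta^{-1/2}\boldsymbol\beta\|_1. \tag{3}
$$

Let $\boldsymbol\Xi=\operatorname{diag}(\xi^w_{11},\dots,\xi^w_{pp})$ be the diagonal part of $\mathbf{QVWV}^\top$. For $h\in\{0,1\}$, put

$$
\boldsymbol\Gamma_h=\mathbf{QVWV}^\top-(1-h)\boldsymbol\Xi-h\mathbf I_p .
$$

The bias-corrected estimator is $\widehat{\boldsymbol\beta}^w(h)=\boldsymbol\beta^w-\boldsymbol\Gamma_h\boldsymbol\beta^{init}$. Substituting the expression for $\boldsymbol\beta^w$ gives

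$$
\widehat\beta_j^w(h)=\{(1-h)\xi_{jj}^w+h\}\beta_j^*+\zeta_j(h)+z_j^w,
\qquad
\boldsymbol\zeta(h)=\boldsymbol\Gamma_h(\boldsymbol\beta^*-\boldsymbol\beta^{init}). \tag{4}
$$

## 3. Validity of the GMD Inference

Section 3.1 gives a deterministic lasso bound, followed by the main theorem and its consequences for testing. Section 3.2 shows that a restriction involving $C$ is unavoidable.

### 3.1. The Main Theorem

Put $\widetilde{\boldsymbol\beta}^*=\mathbf D^\top\boldsymbol\beta^*$ and $\mathbf Z=\mathbf H^{1/2}\mathbf{XD}\boldsymbol\Delta^{1/2}$. The assumptions of Wang et al. (2023) are as follows.

**(A1)** $\|\mathbf L_\psi\mathbf H\mathbf L_\psi^\top-\sigma^2\mathbf I_n\|_2\to0$ for a constant $\sigma^2>0$.

**(A2)** There are a constant $r\in(0,1/2)$ and a set $S_0$ of size $s_0=o\{(n/\log p)^r\}$ such that $\|\widetilde{\boldsymbol\beta}^*_{S_0^c}\|_1\le\eta_1=O(\sqrt{s_0\log p/n})$.

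**(A3)** There are constants $0<c_*<c^*<\infty$ and an integer $q^*\ge M_1^*s_0+1$ such that

$$
nc_*\|\mathbf v\|_2^2\le\|\mathbf{Zv}\|_2^2\le nc^*\|\mathbf v\|_2^2\quad\text{whenever }\|\mathbf v\|_0\le q^*.
$$

The following proposition is all that we need to know about the lasso.

**Proposition 3.1.** *Let $S_0\subset\{1,\dots,p\}$ have size $s_0$, let $m\ge1$ be an integer, and let $c_*,\lambda>0$. Let $\mathbf Z\in\mathbb R^{n\times p}$ be any matrix with $\|\mathbf Z_k\|_2^2\le n$ for all $k$ and*

$$
\|\mathbf{Zv}\|_2^2\ge nc_*\|\mathbf v\|_2^2\quad\text{whenever }\|\mathbf v\|_0\le s_0+m.
$$

*Given $\boldsymbol\theta^*\in\mathbb R^p$ and $\mathbf e\in\mathbb R^n$, let $\widehat{\boldsymbol\theta}$ minimize $\frac12\|\mathbf Z\boldsymbol\theta^*+\mathbf e-\mathbf Z\boldsymbol\theta\|_2^2+\lambda\|\boldsymbol\theta\|_1$. Let $\boldsymbol\Pi$ be an orthogonal projection that fixes $\mathbf Z_k$ for every $k\in S_0$. Suppose that*

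$$
\|\mathbf Z^\top(\mathbf I-\boldsymbol\Pi)\mathbf e\|_\infty\le\rho\lambda,\qquad
\sqrt{s_0/(c_*m)}\le\kappa,\qquad
\gamma:=\tfrac12(1-\rho-\kappa)>0 .
$$

*Then*

$$
\gamma\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_1\le
\frac{\|\boldsymbol\Pi\mathbf e\|_2^2}{\lambda}+\frac{4\lambda s_0}{c_*n}+2\|\boldsymbol\theta^*_{S_0^c}\|_1. \tag{5}
$$

For a constant $c_0>0$, the published tuning parameter and bias bound are

$$
\lambda=2\sqrt{2c^*(1+c_0)\,\|\mathbf L_\psi\mathbf H\mathbf L_\psi^\top\|_2\;n\log p},
\qquad
\Psi_j(h)=\|(\boldsymbol\Gamma_h\mathbf D)_{(j,\cdot)}\|_\infty\Big(\frac{\log p}{n}\Big)^{1/2-r}. \tag{6}
$$

**Theorem 3.2.** *Assume (1), (2) and (A1)–(A3), and take $\lambda$ as in (6). Suppose that the constant $M_1^*>1$ satisfies*

$$
\sqrt{\frac{C}{4c^*(1+c_0)}}+\frac1{\sqrt{c_*(M_1^*-1)}}<1. \tag{7}
$$

*Then*

$$
\Pr\big(|\zeta_j(h)|\le\Psi_j(h)\text{ for all }j=1,\dots,p\text{ and }h\in\{0,1\}\big)\to1. \tag{8}
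$$

*Moreover, under $H_{0,j}$, for $h\in\{0,1\}$ and every $\alpha>0$,*

$$
\limsup_{n\to\infty}\Pr\big(|\widehat\beta_j^w(h)|>\alpha\big)\le
\limsup_{n\to\infty}\Pr\big(|z_j^w|+\Psi_j(h)>\alpha\big). \tag{9}
$$

*Remark.* By (2), some column of $\mathbf Z$ has squared norm $n$, so $c^*\ge1$. The second term in (7) is less than $1/2$ whenever $M_1^*>1+4/c_*$, and hence whenever $M_1^*\ge2+4c^*/c_*$. The first term is at most $1/2$ whenever $C\le c^*(1+c_0)$. Thus, for $C=1$, condition (7) holds automatically for every $c_0>0$, and we obtain Theorem 3.3 of Wang et al. (2023) as printed. For general $C$, multiplying $\lambda$ by $\sqrt C$ replaces $1+c_0$ by $C(1+c_0)$, and (7) again holds for every $c_0>0$.

The GMDI $p$-value is

$$
P_j^w(h)=2\Big[1-\Phi\Big((R_{jj}^w)^{-1/2}\{|\widehat\beta_j^w(h)|-\Psi_j(h)\}_+\Big)\Big],
\qquad R_{jj}^w=\sigma^2(\mathbf{QVW}^2\mathbf S^{-2}\mathbf V^\top\mathbf Q)_{jj}.
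$$

The original theorem also assumes

$$
\|\mathbf A_{(j,\cdot)}\|_\infty/\|\mathbf A_{(j,\cdot)}\|_2\to0. \tag{10}
$$

We need this condition only to calibrate the $p$-value.

**Corollary 3.3.** *Assume (10) and the conditions of Theorem 3.2, and let $\alpha,\psi\in(0,1)$. Under $H_{0,j}$, we have $\limsup\Pr(P_j^w(h)\le\alpha)\le\alpha$. If instead*

$$
|\{(1-h)\xi_{jj}^w+h\}\beta_j^*|\ge2\Psi_j(h)+\{\Phi^{-1}(1-\alpha/2)+\Phi^{-1}(1-\psi/2)\}\sqrt{R_{jj}^w},
$$

*then $\liminf\Pr(P_j^w(h)\le\alpha)\ge1-\psi/2$.*

*Remark.* The power statement of Wang et al. (2023, Theorem 3.4) has $\psi$ in place of $1-\psi/2$. Corollary 3.3 gives that lower bound for $\psi\le2/3$. We do not claim it for larger $\psi$.

### 3.2. On the Sub-Gaussian Constant

If $C<4c^*(1+c_0)$, then (7) holds for a sufficiently large constant $M_1^*$. Above this threshold, no choice of $M_1^*$ makes the printed theorem true.

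**Proposition 3.4.** *Fix $c^*\ge1$, $c_0>0$, $M_1^*>1$ and $C>4c^*(1+c_0)$. Put $\nu=4c^*(1+c_0)/C$, and let $0<r<\min(1/2,1-\nu)$. There is a sequence of models with $\boldsymbol\beta^*=\mathbf 0$ that satisfies (1), (2), (A1)–(A3), and (10) for $j=1$, such that, with $\lambda$ as in (6),*

$$
\Pr\big(|\zeta_1(1)|\le\Psi_1(1)\big)\to0 .
$$

*If $C>8c^*(1+c_0)$, then also $P_1^w(1)\to0$ in probability.*

## 4. Discussion

This paper derives the validity of GMDI from the single deterministic bound (5). The upper inequality in (A3) is not used in the proof of Theorem 3.2, where $c^*$ enters only through the choice of $\lambda$. The event on which we establish (8) does not involve $\mathbf W$, so the bias bound also holds for weights chosen from the data. The normal approximation in Corollary 3.3 still requires fixed weights.

Theorem 3.2 and Proposition 3.4 locate the threshold for the printed tuning parameter at $C=4c^*(1+c_0)$. We have not determined what happens at equality, or the smallest admissible $M_1^*$ below the threshold.

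## Supplementary Material: Proofs

### S1. Proof of Proposition 3.1

Put $\mathbf u=\widehat{\boldsymbol\theta}-\boldsymbol\theta^*$ and

$$
a=\|\mathbf u_{S_0}\|_1,\qquad b=\|\mathbf u_{S_0^c}\|_1,\qquad F=\|\mathbf{Zu}\|_2,\qquad
\eta=\|\boldsymbol\theta^*_{S_0^c}\|_1,\qquad \mu=\sqrt{s_0/(c_*n)}.
$$

*The variance calculation.* Let $\mathbf f_1,\dots,\mathbf f_p$ be the standard basis vectors. Draw $m$ independent vectors, each equal to $b\operatorname{sign}(u_k)\mathbf f_k$ with probability $|u_k|/b$ for $k\notin S_0$. If $b=0$, take them to be zero. Let $\mathbf v$ be $\mathbf u_{S_0}$ plus their average.

Then $\mathbb E\mathbf v=\mathbf u$, $\mathbf v_{S_0}=\mathbf u_{S_0}$ and $\|\mathbf v\|_0\le s_0+m$. The image of each draw under $\mathbf Z$ has squared norm at most $nb^2$. By independence,

$$
nc_*\|\mathbf u_{S_0}\|_2^2\le\mathbb E\|\mathbf{Zv}\|_2^2
=F^2+\mathbb E\|\mathbf Z(\mathbf v-\mathbf u)\|_2^2\le F^2+nb^2/m .
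$$

Since $a\le\sqrt{s_0}\,\|\mathbf u_{S_0}\|_2$, taking square roots gives

$$
a\le\mu F+\kappa b. \tag{11}
$$

*The comparison of objective values.* The objective at $\widehat{\boldsymbol\theta}$ is at most its value at $\boldsymbol\theta^*$. With the triangle inequality, this gives

$$
\tfrac12F^2\le\mathbf e^\top\mathbf{Zu}+\lambda(\|\boldsymbol\theta^*\|_1-\|\boldsymbol\theta^*+\mathbf u\|_1)
\le\mathbf e^\top\mathbf{Zu}+\lambda(a-b+2\eta).
$$

Because $\mathbf I-\boldsymbol\Pi$ annihilates the columns indexed by $S_0$,

$$
\mathbf e^\top\mathbf{Zu}=(\boldsymbol\Pi\mathbf e)^\top\mathbf{Zu}+\mathbf e^\top(\mathbf I-\boldsymbol\Pi)\mathbf Z\mathbf u_{S_0^c}
\le\|\boldsymbol\Pi\mathbf e\|_2F+\rho\lambda b .
$$

Therefore

$$
\lambda\{(1-\rho)b-a\}\le\|\boldsymbol\Pi\mathbf e\|_2F-\tfrac12F^2+2\lambda\eta. \tag{12}
$$

*Conclusion.* Add $(1+\gamma)\lambda$ times (11) to (12), and collect $a$ and $b$ on the left. The coefficient of $\lambda a$ is $\gamma$. The coefficient of $\lambda b$ is $1-\rho-(1+\gamma)\kappa=\gamma(2-\kappa)\ge\gamma$. Since $1+\gamma\le2$,

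$$
\gamma\lambda(a+b)\le(\|\boldsymbol\Pi\mathbf e\|_2+2\lambda\mu)F-\tfrac12F^2+2\lambda\eta
\le\|\boldsymbol\Pi\mathbf e\|_2^2+4\lambda^2\mu^2+2\lambda\eta .
$$

The last step is $(x+y)F-F^2/2\le(x+y)^2/2\le x^2+y^2$. Dividing by $\lambda$ gives (5). ∎

### S2. Proof of Theorem 3.2

*Change of variables.* Put

$$
\boldsymbol\theta^*=\boldsymbol\Delta^{-1/2}\widetilde{\boldsymbol\beta}^*,\qquad
\widehat{\boldsymbol\theta}=\boldsymbol\Delta^{-1/2}\widetilde{\boldsymbol\beta}(\lambda),\qquad
\mathbf e=\mathbf H^{1/2}\mathbf L_\psi^\top\widetilde{\boldsymbol\epsilon}.
$$

Then (3) is the lasso of Proposition 3.1. By (2), $\|\mathbf Z_k\|_2^2=n\delta_k\le n$, and (A3) then gives $\delta_k\ge c_*$. Hence

$$
\|\boldsymbol\theta^*_{S_0^c}\|_1\le\eta_1/\sqrt{c_*},\qquad
\|\widetilde{\boldsymbol\beta}(\lambda)-\widetilde{\boldsymbol\beta}^*\|_1\le\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_1 .
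$$

Call the two terms in (7) $\rho_0$ and $\kappa$. Fix $\rho\in(\rho_0,1-\kappa)$ and put $\gamma=(1-\rho-\kappa)/2$. The integer $m=q^*-s_0$ is at least $(M_1^*-1)s_0+1$, so $\sqrt{s_0/(c_*m)}\le\kappa$.

*The noise.* Let $J=S_0$ if $p>\log n$, and let $J=\{1,\dots,p\}$ otherwise. In both cases $|J|=o\{(n/\log p)^r\}$. Let $\boldsymbol\Pi$ be the orthogonal projection onto the span of $\{\mathbf Z_k:k\in J\}$.

Put $\tau^2=\|\mathbf L_\psi\mathbf H\mathbf L_\psi^\top\|_2$, which tends to $\sigma^2$ by (A1). For a fixed vector $\mathbf x$, we have $\mathbf x^\top\mathbf e=(\mathbf L_\psi\mathbf H^{1/2}\mathbf x)^\top\widetilde{\boldsymbol\epsilon}$. This variable has variance at most $\tau^2\|\mathbf x\|_2^2$, and it satisfies (1) with $C\tau^2\|\mathbf x\|_2^2$ in place of $C$. Summing variances over an orthonormal basis of the range of $\boldsymbol\Pi$ gives

$$
\mathbb E\|\boldsymbol\Pi\mathbf e\|_2^2\le\tau^2|J|.
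$$

Let $\mathcal E$ be the event $\|\mathbf Z^\top(\mathbf I-\boldsymbol\Pi)\mathbf e\|_\infty\le\rho\lambda$. If $p\le\log n$, it always occurs. If $p>\log n$, apply the Chernoff bound with $\mathbf x=(\mathbf I-\boldsymbol\Pi)\mathbf Z_k$, whose squared norm is at most $n$, and sum over $k$:

$$
\Pr(\mathcal E^c)\le2p\exp\Big(-\frac{\rho^2\lambda^2}{2C\tau^2n}\Big)
=2p^{1-\rho^2/\rho_0^2}\le2(\log n)^{1-\rho^2/\rho_0^2}\to0 .
$$

*Conclusion.* On $\mathcal E$, the bound (5) holds. Denote its right side by $T$, and put $\omega_n=(\log p/n)^{1/2-r}$. Since $\lambda$ is of exact order $\sqrt{n\log p}$ and $\sqrt{s_0}\le s_0\le|J|$,

$$
\mathbb ET=O\big(|J|\sqrt{\log p/n}\big)=o(\omega_n).
$$

Markov's inequality gives

$$
\Pr\big(\|\widetilde{\boldsymbol\beta}(\lambda)-\widetilde{\boldsymbol\beta}^*\|_1>\omega_n\big)
\le\Pr(\mathcal E^c)+\frac{\mathbb ET}{\gamma\omega_n}\to0 .
$$

By (4), $\boldsymbol\zeta(h)=\boldsymbol\Gamma_h\mathbf D\{\widetilde{\boldsymbol\beta}^*-\widetilde{\boldsymbol\beta}(\lambda)\}$, so Hölder's inequality yields (8). Under $H_{0,j}$, (4) reads $\widehat\beta_j^w(h)=\zeta_j(h)+z_j^w$. Thus $|\widehat\beta_j^w(h)|\le|z_j^w|+\Psi_j(h)$ on the event in (8), which proves (9). ∎

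### S3. Proof of Corollary 3.3

Let $\mathbf x$ be the $j$-th column of $\mathbf H^{1/2}\mathbf U\mathbf S^{-1}\mathbf W\mathbf V^\top\mathbf Q$. Then $z_j^w=\mathbf x^\top\mathbf e$ and $R_{jj}^w=\sigma^2\|\mathbf x\|_2^2$. The covariance matrix of $\mathbf e$ has the same eigenvalues as $\mathbf L_\psi\mathbf H\mathbf L_\psi^\top$, so (A1) gives $\operatorname{Var}(z_j^w)/R_{jj}^w\to1$. By (1) and (10), Lyapunov's central limit theorem applies to $z_j^w=\mathbf A_{(j,\cdot)}\widetilde{\boldsymbol\epsilon}$. Hence $G_n=z_j^w/\sqrt{R_{jj}^w}$ converges in distribution to $N(0,1)$.

Now use (4) on the event in (8). Under $H_{0,j}$, the inequality $P_j^w(h)\le\alpha$ forces $|G_n|\ge\Phi^{-1}(1-\alpha/2)$, which has limiting probability $\alpha$. Under the stated alternative, let $\iota$ be the sign of $\{(1-h)\xi_{jj}^w+h\}\beta_j^*$. The inequality $\iota G_n\ge-\Phi^{-1}(1-\psi/2)$ forces $P_j^w(h)\le\alpha$, and it has limiting probability $1-\psi/2$. ∎

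### S4. Proof of Proposition 3.4

*The errors.* Let $G$ be standard normal. The variance of $(G-x)_+$ is continuous in $x$, with limits 1 at $-\infty$ and 0 at $+\infty$. Choose $x$ so that it equals $1/C$, and give each $\widetilde\epsilon_i$ the law of

$$
\sqrt C\,\{(G-x)_+-\mathbb E(G-x)_+\}.
$$

This law has mean 0 and variance 1, and it is bounded below. Its upper tail satisfies $\log\Pr(\widetilde\epsilon_i\ge t)\sim-t^2/(2C)$ as $t\to\infty$. It also satisfies (1), because $\mathbb E\exp[t\{f(G)-\mathbb Ef(G)\}]\le e^{t^2/2}$ for every 1-Lipschitz $f$ and every real $t$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5).

*The design.* Let $p=n-1$. Choose an orthogonal $n\times n$ matrix $\mathbf O$ with constant last column, and let $\mathbf O'$ consist of its first $p$ columns. Choose an orthogonal $\mathbf D$ whose first row has all entries $p^{-1/2}$, and eigenvalues $1=\delta_1>\dots>\delta_p\ge1-1/n$. Set

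$$
\mathbf X=\sqrt n\,\mathbf O'\mathbf D^\top,\quad \mathbf H=\mathbf I_n,\quad \mathbf L_\psi=\mathbf O^\top,\quad
\mathbf W=\tfrac12\mathbf I_p,\quad \boldsymbol\beta^*=\mathbf 0 .
$$

For large $n$, (2) and (A1)–(A3) hold with $\sigma=1$, $S_0=\{1\}$, $\eta_1=0$, $c_*=1/2$ and $q^*=p$. The columns of $\mathbf X$ are centered, so centering $\mathbf y$ changes none of the estimators.

Here $\mathbf V$ is square, so $\mathbf{QVV}^\top=\mathbf I_p$, and $\boldsymbol\beta^w=\mathbf X^\top\mathbf y/(2n)$ is half the least squares estimator. It follows that $\boldsymbol\Gamma_1=-\mathbf I_p/2$, $R_{11}^w=1/(4n)$, and

$$
2\sqrt{np}\,z_1^w=\sum_{k=1}^p\widetilde\epsilon_k,\qquad
2\sqrt{np}\,\Psi_1(1)=n^r(\log p)^{1/2-r}.
$$

In particular, (10) holds for $j=1$.

*The bias.* Problem (3) separates over coordinates, and $\sqrt n\,\widetilde\beta_k(\lambda)$ is the soft-thresholding of $\widetilde\epsilon_k$ at $t_k=\lambda/\sqrt{n\delta_k}$. We have $t_1\le\dots\le t_p$, and $t_k^2\sim2\nu C\log p$ uniformly in $k$. Since the errors are bounded below, for large $n$,

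$$
2\sqrt{np}\,\zeta_1(1)=\sum_{k=1}^p(\widetilde\epsilon_k-t_k)_+\ \ge\ N:=\#\{k\le p:\widetilde\epsilon_k\ge t_p+1\}.
$$

The count $N$ is binomial with mean $p^{1-\nu+o(1)}\to\infty$. By Chebyshev's inequality, it exceeds half its mean with probability tending to one. Since $r<1-\nu$, we obtain $\zeta_1(1)/\Psi_1(1)\to\infty$ in probability.

If $C>8c^*(1+c_0)$, then $\nu<1/2$, and $\zeta_1(1)/\sqrt{R_{11}^w}\ge N/\sqrt p\to\infty$ in probability. Meanwhile $z_1^w/\sqrt{R_{11}^w}$ has mean 0 and variance 1, and $\Psi_1(1)/\sqrt{R_{11}^w}\to0$. By (4), $P_1^w(1)\to0$ in probability. ∎
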